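\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CE}{\mathsf{CE}}
\newcommand{\Low}{\mathit{Low}}
\newcommand{\High}{\mathit{High}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\co}[1]{\overline{#1}}

\title{Determinacy and Complexity of\\ Conditional Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conditional Stochastic Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a conditional stochastic game, two players compete over the expected payoff given that some event occurs. A fixed default is paid if the event has probability zero. We study finite-state turn-based games in which the owner of a state picks the next distribution from a compact convex set, and we find exactly which families of sets guarantee that a value exists. For conditional probabilities of $\omega$-regular events, it is necessary and sufficient that the sets of at least one player be \emph{transversal} to the faces of the probability simplex. For prefix-independent Borel conditions and bounded prefix-independent Borel payoffs, the exact criterion is a stronger error bound in Hellinger distance. Polytopes meet both criteria. They are the only compact convex sets for which either criterion survives all affine maps followed by intersection with the simplex. Under a reachability condition, every bounded Borel payoff has a value, whatever the sets. Finally, for polytopes given by rational inequalities, the threshold problem for conditional parity probabilities is $\PNP$-complete, and conditional reachability probabilities are computable in polynomial time. These results answer a question of Castro and D'Argenio on conditional probabilities in polytopal games.
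\end{abstract}

\section{Introduction}

Many questions about a probabilistic system concern only some of its executions. One asks how likely a secret is to leak given that an alarm stays silent, or what a mission costs given that it succeeds. For Markov decision processes (MDPs), optimal conditional probabilities and expectations have been studied in depth~\cite{AvR,BKKM,BKKW,PB}.

Castro and D'Argenio~\cite{CD} introduced \emph{polytopal stochastic games} (PSGs) to reason about an adversary and imprecise probabilities at the same time. In a PSG, the owner of the current state chooses the next distribution from a polytope. They single out determinacy as the main difficulty in passing from one player to two, and prove it for reachability and reward objectives. They end by proposing to solve games with conditional probabilities of temporal properties and with conditional expected rewards.

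For bounded unconditional objectives, the existence of a value has nothing to do with polytopes: Martin's argument~\cite{Martin98} works for all compact convex sets of distributions. We show that conditioning changes this. The existence of a value then depends on how the sets meet the boundary of the simplex, and we determine the dependence exactly.

Let $K$ be a compact convex set of distributions and $Y$ a set of successors. Suppose the face $K[Y]=\{\mu\in K\mid\mu(Y)=1\}$ is nonempty. Call $1-\mu(Y)$ the \emph{leak} of $\mu$. The set $K$ is \emph{transversal} if, for every such $Y$, the mass that $\mu\in K$ puts outside the support of $K[Y]$ is at most a constant times its leak. It is \emph{H-transversal} if the squared Hellinger distance from $\mu$ to $K[Y]$ is at most a constant times the leak. All our games have finitely many states, and a fixed default is paid when the condition has probability zero. We prove the following.
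\begin{enumerate}
\item Give each player a family of sets. All resulting games are determined for conditional probabilities of $\omega$-regular events if and only if one of the two families consists of transversal sets. They are all determined for prefix-independent Borel conditions and bounded prefix-independent Borel payoffs if and only if one family consists of H-transversal sets. When the criterion fails, some game has lower value $0$ and upper value $1$, although the condition always has positive probability (Theorem~\ref{th:main}).
\item In particular, PSGs are determined for all these objectives. Conversely, any non-polytopal compact convex set yields an undetermined game after an affine map and intersection with the simplex (Corollary~\ref{cor:psg}).
\item If the condition is a reachability event, no assumption on the sets is needed. This holds for all bounded Borel payoffs, and for unbounded ones with uniformly bounded second moments (Theorem~\ref{th:open}).
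\item For PSGs given by rational inequalities, comparing a conditional parity probability with a threshold is $\PNP$-complete. Hardness holds already for ordinary finite games. Conditional reachability probabilities are computable in polynomial time (Theorem~\ref{th:complexity}).
\end{enumerate}

The usual treatment of $\Expect[f\mid C]$ replaces it by the linear objectives $\Expect[(f-q)\one_C]$. In a game, their values can vanish on a whole interval of thresholds $q$. On that interval $\varepsilon$-optimal strategies say nothing, because the error is afterwards divided by $\Prob(C)$. The core of our proof turns approximate guarantees into exact ones on this interval. It does so without assuming that optimal strategies exist, and with a hypothesis on only one player.

\paragraph{Related work.}
Conditional probabilities in MDPs were studied in~\cite{AvR,BKKM} and recently in~\cite{Ceska}. Conditional rewards, and the linearization above, appear in~\cite{BKKW,PB}. With one player, determinacy does not arise. MDPs with convex uncertainty are treated in~\cite{Puggelli}, and recent work on polytopic robust MDPs covers $\omega$-regular~\cite{Asadi} and discounted~\cite{SP} objectives without conditioning. Exact threshold guarantees are known to fail in countable stochastic games~\cite{Kiefer}. We know of no earlier determinacy theorem or complexity classification for conditional games.

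We use several existing ideas. Restarting strategies and value classes come from the theory of prefix-independent games~\cite{Chatterjee,GH,DGG}. The role of the Hellinger distance is suggested by Kakutani's theorem~\cite{Kakutani}, and our counterexamples use the tests of Le Cam and Birg\'e~\cite{LeCam,Birge}. The complexity upper bounds use OpenAI's polynomial-time algorithm for contractions in the maximum norm (see~\cite{Fearnley,SP}); the determinacy results do not. The lower bound builds on a gadget of Chatterjee, Henzinger and Piterman~\cite{CHP}.

\paragraph{Outline of the paper.}
Section~\ref{sec:example} describes a game without a value, and Section~\ref{sec:prelim} fixes notation and tools. Section~\ref{sec:cond} defines conditional games and the two criteria. Section~\ref{sec:det} proves the characterization, and Section~\ref{sec:solve} treats complexity. Proofs omitted from the text are in the Appendix.

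\section{Two robots and an inspector}\label{sec:example}

A fair coin selects one of two robots, Max and Min, to climb out of a pit. At each step the selected robot gets out with probability $a$, breaks down for good with probability $b$, and otherwise stays where it is. It may choose any $a$ and $b$ with $b\geq a^2$. The mission fails if the robot never gets out. An inspector looks only at failed missions, and each robot wants the other to take the blame. So the payoff to Max is the probability that Min was selected, given failure.

Let $x$ and $y$ be the failure probabilities of Max and Min when selected. The payoff is $y/(x+y)$. Repeating the choice $(a,a^2)$ with $a>0$ fails with probability $a/(1+a)$, which can be arbitrarily small. No strategy fails with probability zero, since any attempt to get out risks a breakdown. Hence whoever commits first loses: the lower value is $0$ and the upper value is $1$.

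Now replace each robot's parabola by an inscribed polygon with a vertex at $a=0$. The game acquires a value, which is fixed by the smallest positive $a$ among the vertices of each polygon. This value can be any number in $(0,1)$, however fine the two polygons are.

A subtler effect appears with the sets
\[
K_\alpha=\{\mu\in\Dist(\{1,2,3\})\mid |\mu(1)-\mu(2)|^\alpha\leq\mu(3)\},\qquad\alpha\geq1 .
\]
Here a player may bias a coin at the price of a small risk. Our results show that games built from $K_\alpha$ always have a value for $\omega$-regular conditional probabilities. They have one for all bounded prefix-independent objectives exactly when $\alpha\leq2$.

\section{Preliminaries}\label{sec:prelim}

For a finite set $I$, let $\Dist(I)$ be the simplex of distributions on $I$. We write $\mu\cdot x=\sum_t\mu(t)x(t)$, and $\co Y$ for the complement of $Y\subseteq I$. For $K\subseteq\Dist(I)$ let $K[Y]=\{\mu\in K\mid\mu(Y)=1\}$. The \emph{leak} of $\mu$ from $Y$ is $\mu(\co Y)$. The squared Hellinger distance is
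\[
H^2(\mu,\nu)=\sum_t\bigl(\sqrt{\mu(t)}-\sqrt{\nu(t)}\bigr)^2\leq\|\mu-\nu\|_1\leq2 .
\]

A \emph{convex game} $\G$ has a finite set $S$ of states, each owned by Max (she) or Min (he). Each state $s$ has a nonempty compact convex set $K_s\subseteq\Dist(S)$ of \emph{moves}. A \emph{strategy} maps every history $s_0\dots s_n$ that ends in a state of its player to a move in $K_{s_n}$. Strategies $\sigma$ of Max and $\tau$ of Min define a law $\Prob^{\sigma,\tau}_s$ on the plays from $s$. We write $\mu_n$ for the move used at time $n$, and $\Expect[X;A]$ for $\Expect[X\one_A]$.

In a PSG~\cite{CD}, a state has finitely many polytopes, and a strategy maps histories to probability measures on their points. Only the barycentre of this measure affects the law of the play. A PSG is therefore the convex game in which $K_s$ is the convex hull of the polytopes at $s$.

Letting the opponent observe past moves, or use other randomization, does not weaken the guarantee of a strategy. Indeed, at the opponent's states, the law of the next state given the history of states still lies in $K_s$.

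All events and payoffs are Borel. A payoff $g\colon S^\omega\to\Reals$ is \emph{prefix-independent} if $g(s\rho)=g(\rho)$ for all $s$ and $\rho$. Events are identified with their indicators. A \emph{parity condition} gives each state an integer priority and requires the least priority seen infinitely often to be even. The \emph{value} of $g$ at $s$ is $\sup_\sigma\inf_\tau\Expect^{\sigma,\tau}_s[g]$, provided this equals $\inf_\tau\sup_\sigma\Expect^{\sigma,\tau}_s[g]$. The value of an event \emph{for Min} is defined with the roles exchanged.

Let $Bx(s)$ be the maximum of $\mu\cdot x$ over $K_s$ if Max owns $s$, and the minimum otherwise. The value after a history is obtained by applying $B$ to the values after its one-step extensions. In particular, the value vector of a bounded prefix-independent payoff satisfies $v=Bv$. We often use the following identity. If $T\geq1$ is a stopping time and $x(s_n)=c$ for all $n<T$, then
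\begin{equation}\label{eq:drift}
\Expect[x(s_T)-c;\,T<\infty]=\sum_{n\geq0}\Expect[\mu_n\cdot x-c;\,T>n].
\end{equation}

The next four lemmas adapt known arguments to this model and are proved in the Appendix. The first follows Martin~\cite{Martin98}, the second follows~\cite{Chatterjee,GH}, and the fourth is a weak chain rule for the Hellinger distance (compare~\cite{Jayram}).

\begin{lemma}\label{lm:martin}
In a convex game, every bounded payoff has a value. If an event $E$ has positive value for a player at $s$, then so does some closed set $F\subseteq E$.
\end{lemma}

\begin{lemma}\label{lm:01}
If a prefix-independent event has positive value for a player at every state, that player can achieve it almost surely from every state.
\end{lemma}

\begin{lemma}\label{lm:stop}
Let $g$ be bounded and prefix-independent, with value vector $v$. Let $\sigma$ be $\varepsilon$-optimal from $s$. For every $\tau$ and every stopping time $T$,
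\[
v(s)-\varepsilon\leq\Expect[v(s_T);\,T<\infty]+\Expect\bigl[\min\{g,\liminf_n v(s_n)\};\,T=\infty\bigr].
\]
If moves are implemented as random mixtures of other moves, $T$ may also depend on the past draws.
\end{lemma}

\begin{lemma}\label{lm:hell}
Let $P$ and $Q$ be laws on the plays from $s$, with next-state distributions $p_h$ and $q_h$ after history $h$. Put $e=\Expect_P\sum_nH^2(p_{s_0\dots s_n},q_{s_0\dots s_n})$. Then $|P(E)-Q(E)|\leq2\sqrt e+9e$ for every event $E$.
\end{lemma}

We also use two published facts about turn-based stochastic games with finitely many actions. With a parity objective, both players have deterministic memoryless strategies that are optimal from every state~\cite{CJH}. With a Rabin objective, such as a disjunction of parity conditions, the player who pursues it has such a strategy~\cite{CAH}.

\section{Conditional Stochastic Games}\label{sec:cond}

\begin{definition}
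A \emph{conditional objective} consists of a payoff $f$, an event $C$ and a default $z\in\Reals$. Its outcome is
\[
\CE^{\sigma,\tau}_s=
\begin{cases}
\Expect^{\sigma,\tau}_s[f\one_C]\,/\,\Prob^{\sigma,\tau}_s(C)&\text{if }\Prob^{\sigma,\tau}_s(C)>0,\\
z&\text{otherwise.}
\end{cases}
\]
The game is \emph{determined} if $\sup_\sigma\inf_\tau\CE^{\sigma,\tau}_s=\inf_\tau\sup_\sigma\CE^{\sigma,\tau}_s$ for all $s$. The objective is \emph{prefix-independent} if $f$ is bounded and both $f$ and $C$ are prefix-independent. It is \emph{$\omega$-regular} if $f=\one_\varphi$ and both $\varphi$ and $C$ are $\omega$-regular.
\end{definition}

A default below the range of $f$ obliges Max to make $C$ possible, which is the convention for maximization in MDPs. A default above the range puts this duty on Min. Our determinacy results hold for every default.

Say that Max \emph{secures} $q$ if one of her strategies has $\CE\geq q$ against all replies. Min secures $q$ if one of his has $\CE\leq q$ against all replies. To prove determinacy at $s$, it suffices to show that each $q$, with finitely many exceptions, is secured by some player.

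Call $f$ \emph{square-bounded} if, after each history, $\Expect[f^2]$ is bounded over all pairs of continuation strategies. Put $g_q=(f-q)\one_C$. Truncations of $g_q$ approximate its expectation uniformly over strategies, so $g_q$ has a value $V_s(q)$ by Lemma~\ref{lm:martin}. The function $V_s$ is nonincreasing and $1$-Lipschitz. Hence
\[
J_s=\{q\mid V_s(q)=0\}
\]
is a closed interval, which is nonempty if $f$ is bounded.

If $V_s(q)>0$, Max can guarantee $\Expect[g_q]>0$. This forces $\Prob(C)>0$, so she secures $q$. Likewise Min secures $q$ if $V_s(q)<0$. Only the interior of $J_s$ remains.

\begin{lemma}\label{lm:slope}
Let $f$ be square-bounded and $q<q'$. Then $V_s(q)>V_s(q')$ unless both numbers are zero.
\end{lemma}
\begin{proof}
We may assume $w=V_s(q')\neq0$. Let $M>0$ bound $\Expect[g_{q'}^2]$. Fix an $\varepsilon$-optimal $\sigma$ for $g_{q'}$, with $\varepsilon<|w|/2$, and any $\tau$. Put $x=\Expect[g_{q'}]\geq w-\varepsilon$. By the Cauchy--Schwarz inequality,
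\[
\Expect[g_q]=x+(q'-q)\Prob(C)\geq x+(q'-q)x^2/M .
\]
If $x>w+|w|/2$, this exceeds $w+|w|/2$. Otherwise $|x|\geq|w|/2$, and it is at least $w-\varepsilon+(q'-q)w^2/(4M)$. For small $\varepsilon$ both bounds exceed $w$.\qed
\end{proof}

This already settles conditions that are witnessed in finite time.

\begin{theorem}\label{th:open}
Every convex game is determined for a square-bounded payoff $f$ and an open condition $C$, such as a reachability event.
\end{theorem}
\begin{proof}
Let $q$ be interior to $J_s$ and choose $q'>q$ in $J_s$. Let $w(h)$ be the value of $g_{q'}$ after history $h$, so that $w(s)=0$. Max plays moves that make $w$ a submartingale. She does so until the first time $T$ at which the history $h_T$ has $w(h_T)\neq0$ or has all its extensions in $C$.

After $h_T$, the value of $g_q$ is strictly larger than $w(h_T)$. In the first case this is Lemma~\ref{lm:slope}, and in the second the difference is $q'-q$. So Max can switch to a strategy that guarantees $w(h_T)$ for $g_q$. Since $w$ vanishes before $T$,
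\[
\Expect[g_q;\,T\leq n]\geq\Expect[w(h_T);\,T\leq n]=\Expect[w(h_{\min\{T,n\}})]\geq0 .
\]
As $C$ is open, $g_q=0$ when $T=\infty$. Letting $n\to\infty$ gives $\Expect[g_q]\geq0$. Thus Max secures $q$ if $z\geq q$. Symmetrically, Min secures $q$ if $z\leq q$.\qed
\end{proof}

Section~\ref{sec:example} shows that the theorem fails for safety conditions. We now define the two properties that decide what happens beyond open conditions. When $K[Y]\neq\emptyset$, let $Y^K\subseteq Y$ be the union of the supports of the members of $K[Y]$. By convexity, $Y^K$ is itself the support of a member of $K[Y]$.

\begin{definition}
A compact convex set $K\subseteq\Dist(I)$ is \emph{transversal} if there is a constant $L$ such that
\[
\mu(I\setminus Y^K)\leq L\,\mu(\co Y)
\]
for all $\mu\in K$ and all $Y\subseteq I$ with $K[Y]\neq\emptyset$. It is \emph{H-transversal} if there is a constant $L$ such that, for all such $\mu$ and $Y$,
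\[
\min_{\nu\in K[Y]}H^2(\mu,\nu)\leq L\,\mu(\co Y).
\]
\end{definition}

The second property implies the first, since $H^2(\mu,\nu)\geq\mu(I\setminus Y^K)$ for $\nu\in K[Y]$. Sets whose members all have the same support have both properties, because $K[Y]$ is then $K$ or empty. Further examples are checked in the Appendix.

\begin{proposition}\label{prop:sets}
\begin{enumerate}
\item Every polytope of distributions is H-transversal.
\item The set $K_\alpha$ is transversal for all $\alpha\geq1$. It is H-transversal if and only if $\alpha\leq2$.
\item If a compact convex $K\subseteq\Reals^d$ is not a polytope, there is an affine map $A\colon\Reals^d\to\Reals^3$ such that $A(K)\cap\Dist(\{1,2,3\})$ is not transversal.
\end{enumerate}
\end{proposition}

We will take products of a game with deterministic automata that read its states, keeping only the pairs reached by some finite word. The product has a renamed copy of $K_s$ at each state $(s,m)$, so both properties are preserved. Strategies and outcomes correspond in the two games.

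\section{Characterizing Determinacy}\label{sec:det}

We first show that a player with suitable sets gains nothing from vanishing risks. Let $Y\subseteq S$ satisfy $K_s[Y]\neq\emptyset$ for all $s\in Y$. Obtain $\G_Y$ by making the states outside $Y$ absorbing and replacing each set $K_s$ of Max in $Y$ by $K_s[Y]$. Min keeps all his moves. If $E$ is prefix-independent, then ``leave $Y$ or $E$'' agrees on the paths of $\G_Y$ with a prefix-independent event. A strategy of Min is \emph{$\beta$-tight} if, along each history inside $Y$, the leaks of his moves from $Y$ sum to at most $\beta$.

\begin{lemma}\label{lm:key}
Let $E$ be prefix-independent. Assume that either
\begin{enumerate}
\item[(H)] all sets of Max are H-transversal, or
\item[(T)] they are transversal, and $E$ agrees with a parity condition on the paths of $\G$.
\end{enumerate}
Let $s\in Y$. Suppose that for every $\gamma>0$ there are $\beta>0$ and $\sigma$ such that $\Prob^{\sigma,\tau}_s(Y^\omega\cap E)\geq1-\gamma$ for all $\beta$-tight $\tau$. Then ``leave $Y$ or $E$'' has positive value at $s$ in $\G_Y$.
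\end{lemma}
\begin{proof}
We may make the states outside $Y$ absorbing in $\G$ too, and assume $\beta\leq1$. Let $L$ be a constant that works for all sets of Max.

\smallskip\noindent\emph{Case (H).}
Choose $\gamma$ with $\gamma+2\sqrt{L\gamma}+9L\gamma\leq1/2$, and take the corresponding $\beta$ and $\sigma$. Let $\sigma'$ replace each move of $\sigma$ at a state $u\in Y$ by a Hellinger-nearest point of $K_u[Y]$.

Fix any $\tau$. Let $D$ be the event that $\tau$ at some point prescribes a move that takes his accumulated leak above $\beta$. Let $\tau'$ follow $\tau$ until this would happen, and use moves supported in $Y$ from then on. Then $\tau'$ is $\beta$-tight.

Under $(\sigma,\tau')$, the expected sum of Max's leaks is the probability that one of her moves leaves $Y$, which is at most $\gamma$. Lemma~\ref{lm:hell}, with $e\leq L\gamma$, gives $\Prob^{\sigma',\tau'}_s(Y^\omega\cap E)\geq1/2$.

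Let $b$ be the probability of leaving $Y$ under $(\sigma',\tau)$. This is the expected sum of Min's leaks, so $D$ has probability at most $b/\beta$. The laws under $(\sigma',\tau)$ and $(\sigma',\tau')$ agree outside $D$. Hence $\sigma'$ wins against $\tau$ with probability at least $b+\max\{0,1/2-b/\beta\}\geq\beta/2$.

\smallskip\noindent\emph{Case (T).}
Call $R\subseteq S$ \emph{recurrent at $u$} if there is a sequence $(\nu_k)$ in $K_u$ such that $\sum_k\nu_k(t)=\infty$ exactly for $t\in R$. The support of any move is recurrent. We need three facts.
\begin{enumerate}
\item[(a)] Under any strategies, almost surely, $t$ follows $u$ infinitely often exactly when the moves used at $u$ give $t$ infinite total mass. This is L\'evy's conditional Borel--Cantelli lemma.
\item[(b)] If $K_u[N]\neq\emptyset$, there are a recurrent $R\subseteq N$ and a constant $L'$ with $\mu(\co R)\leq L'\mu(\co N)$ for all $\mu\in K_u$.

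To see this, let $R$ consist of the $t\in N$ with $\inf\{\mu(\co N)/\mu(t)\mid\mu\in K_u,\ \mu(t)>0\}=0$. This set is nonempty, and the inequality follows from its definition. For each $t\in R$ and $j\geq1$, take $\mu$ with $\mu(t)>0$ and $\mu(\co N)\leq2^{-j}\mu(t)$, and repeat it $\lceil1/\mu(t)\rceil$ times. Concatenating these blocks shows that $R$ is recurrent.
\item[(c)] If $K_u$ is transversal, every recurrent $R$ is the support of a move.

Indeed, $K_u[R]\neq\emptyset$ by compactness. Transversality then gives $\sum_k\nu_k(t)<\infty$ for $t\notin R^{K_u}$, so $R=R^{K_u}$.
\end{enumerate}

Let $N\subseteq Y$ be the set of states at which ``leave $Y$ or $E$'' has value zero in $\G_Y$. Suppose for a contradiction that $s\in N$. By the Bellman equation, each state of Min in $N$ has a move supported in $N$. At each state $u$ of Max in $N$, all of $K_u[Y]$ is supported in $N$, so
\begin{equation}\label{eq:leakN}
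\mu(\co N)\leq L\,\mu(\co Y)\qquad\text{for all }\mu\in K_u .
\end{equation}

Form a finite parity game $\widehat\G$ on $N$. The owner of $u$ picks a set $R\subseteq N$ that is recurrent at $u$, and the next state is uniform in $R$. Let $(R_u)_{u\in N}$ describe optimal deterministic memoryless strategies of both players.

Say that a player \emph{imitates} this strategy in $\G$ if the moves used at the successive visits to each of that player's states $u$ have infinite total mass exactly on $R_u$. Suppose the strategy wins $\widehat\G$ almost surely from every state of $U\subseteq N$. Then its imitator wins almost every play of $\G$ that stays in $U$. Indeed, by (a), the transitions taken infinitely often form a strongly connected graph in which each successor set is an action of $\widehat\G$, equal to $R_u$ at the imitator's states. The opponent can make this graph a recurrent class in $\widehat\G$, so its least priority favours the imitator.

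Suppose first that Min wins $\widehat\G$ almost surely from all of $N$. Fix $\gamma<1/(L+2)$ and the corresponding $\beta$ and $\sigma$. Let Min imitate his strategy. By dropping initial terms of his sequences, he keeps their total mass outside the sets $R_u$ below $\min\{\beta,\gamma\}$. Once the play has left $N$, he uses moves supported in $Y$. This strategy is $\beta$-tight. Against $\sigma$, the play leaves $N$ through a move of Min with probability at most $\gamma$. By~\eqref{eq:leakN}, it leaves through a move of Max with probability at most $L\gamma$. Almost no play that stays in $N$ lies in $E$. Thus $1-\gamma\leq(L+1)\gamma$, a contradiction.

Otherwise, by Lemma~\ref{lm:01}, the set $U$ of states from which Max wins $\widehat\G$ almost surely is nonempty. From $U$, her actions $R_u$ and all actions of Min stay in $U$. By (c), she can imitate her strategy in $\G_Y$ with fixed moves supported in $U$. By (b), there is $L'$ such that every move of Min in $U$ has $\mu(\co U)\leq L'\mu(\co N)$. She wins almost every play that stays in $U$. At least a fraction $1/L'$ of the probability of leaving $U$ goes directly to $\co N$, where the value is positive. So the value in $\G_Y$ is positive on $U$, contradicting $U\subseteq N$.\qed
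\end{proof}

The next proof applies this lemma twice. The first application gives Max an exact guarantee. The second gives one to Min, although nothing is assumed about his sets.

\begin{proposition}\label{prop:suff}
If all sets of one player are H-transversal, the game is determined for every prefix-independent conditional objective. If they are transversal, it is determined for every $\omega$-regular one. If the respective hypothesis holds for both players, the value at $s$ is the point of $J_s$ closest to $z$.
\end{proposition}
\begin{proof}
By exchanging the players and passing to $1-f$ and $1-z$, we may assume that the hypothesis holds for Max. For a threshold $q$ put
\[
\Low=C\cap\{f<q\},\qquad\High=C\cap\{f\geq q\}.
\]
In the $\omega$-regular case, take the product with deterministic parity automata for $C$, $C\cap\varphi$ and $C\setminus\varphi$. The objective becomes prefix-independent, and $\Low$, $\High$ and their complements agree with parity conditions on all paths. So Lemma~\ref{lm:key} applies to these events in both cases.

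Fix $q$ that is not an endpoint of any $J_t$, $t\in S$. Put $v=V(q)$ and $Z=\{t\mid v(t)=0\}$. We must show that some player secures $q$ from each state of $Z$.

Choose $q_-<q<q_+$ such that $V(q_-)$ and $V(q_+)$ vanish on $Z$. By Lemma~\ref{lm:slope}, there is $\eta>0$ with $V_t(q_+)+\eta\leq v(t)\leq V_t(q_-)-\eta$ for all $t\notin Z$. The Bellman equations at $q_-$ and $q_+$ give, for $s\in Z$ and $\mu\in K_s$,
\begin{equation}\label{eq:penalty}
\begin{aligned}
\mu\cdot v&\leq-\eta\,\mu(\co Z)&&\text{if Max owns }s,\\
\mu\cdot v&\geq\eta\,\mu(\co Z)&&\text{if Min owns }s.
\end{aligned}
\end{equation}
So whoever leaks from $Z$ pays in proportion to the leak. Some move at $s$ has $\mu\cdot v=0$, and hence $K_s[Z]\neq\emptyset$.

\smallskip\noindent\emph{Step 1: Max can guarantee $\Expect[g_q]\geq0$ from every $s\in Z$.}
Let $\sigma$ be $\beta$-optimal for $g_{q_+}$, and let $\tau$ be $\beta$-tight for $Z$. Let $a$ and $b$ be the probabilities of first leaving $Z$ through a move of Max and of Min, respectively. Then $b\leq\beta$. Put $d=\Prob(Z^\omega\cap\Low)$ and $M=\max_t|V_t(q_+)|$. Apply Lemma~\ref{lm:stop} at the exit time from $Z$. Using~\eqref{eq:drift}, \eqref{eq:penalty} and $V(q_+)\leq v$, we get
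\[
-\beta\leq-\eta a+Mb-(q_+-q)\,d .
\]
Therefore $a+b+d=O(\beta)$, uniformly in $\tau$. Lemmas~\ref{lm:key} and~\ref{lm:01} give Max a strategy that uses only moves supported in $Z$, under which the play almost surely leaves $Z$ or avoids $\Low$.

For $t\notin Z$, let $\sigma_t$ be $\eta/2$-optimal for $g_q$ from $t$. For $s\in Z$, let $\sigma_s$ follow the strategy just obtained and switch to $\sigma_t$ on exiting to $t$. Almost every play that stays in $Z$ has $g_q\geq0$. By~\eqref{eq:drift} and~\eqref{eq:penalty}, the other plays contribute at least $\eta/2$ times their probability. So $\sigma_s$ guarantees $\Expect[g_q]\geq0$.

If $z\geq q$, Max thus secures $q$. When the hypothesis holds for both players, Min symmetrically secures $q$ if $z\leq q$, and the formula for the value follows. From now on, assume $z<q$.

\smallskip\noindent\emph{Step 2: splitting $Z$.}
Let $P$ be the set of states in $Z$ from which Max secures $q$, and put $A=Z\setminus P$. For $t\in P$, replace $\sigma_t$ by a securing strategy. It guarantees both $\Expect[g_q]\geq0$ and $\Prob(C)>0$.

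Suppose Max starts in $Z$ and uses moves supported in $Z$ until a stopping time $T\geq1$, no later than the exit from $Z$. She then switches to $\sigma_{s_T}$. As in Step~1,
\begin{equation}\label{eq:switch}
\Expect[g_q]\geq\Expect[g_q;\,T=\infty]+\tfrac\eta2\,\Prob(T<\infty,\ s_T\notin Z).
\end{equation}
Assume $g_q\geq0$ whenever $T=\infty$. Then $\Expect[g_q]\geq0$. Moreover $\Prob(C)>0$ as soon as $s_T\notin A$ with positive probability: for $s_T\notin Z$ this follows from~\eqref{eq:switch}, and for $s_T\in P$ from the choice of $\sigma_{s_T}$.

Take $T=1$. If a state of Min in $A$ had no move supported in $A$, Max would secure $q$ there. The same holds if a state $s$ of Max in $A$ had a move in $K_s[Z]$ that is not supported in $A$. Hence $K_s[A]\neq\emptyset$ throughout $A$. By transversality, all moves of Max in $A$ satisfy
\begin{equation}\label{eq:leakA}
\mu(\co A)\leq L\,\mu(\co Z).
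\end{equation}

\smallskip\noindent\emph{Step 3: if both players are restricted to the sets $K_s[A]$, then $\High$ has value zero on $A$.}
Suppose its value is positive at $s\in A$. Lemma~\ref{lm:martin} gives a closed $F\subseteq\High\cap A^\omega$ and a restricted strategy of Max that gives $F$ positive probability against every restricted reply. In $\G$, let her follow it until the first time $T$ at which the history is not a prefix of a play in $F$, and then switch to $\sigma_{s_T}$.

If $T=\infty$, the play lies in $F$, so $g_q\geq0$. Step~2 gives $\Expect[g_q]\geq0$. If Min leaks from $A$ before $T$ with positive probability, Step~2 also gives $\Prob(C)>0$. Otherwise he behaves until $T$ like a restricted opponent, and $\Prob(C)\geq\Prob(F)>0$. So $s\in P$, a contradiction.

\smallskip\noindent\emph{Step 4: Min secures $q$ on $A$.}
Restrict only Min to the sets $K_s[A]$, and make the states outside $A$ absorbing. If $A^\omega\cap\High$ had value $1$ at some state of this game, Lemma~\ref{lm:key} with $Y=A$ would contradict Step~3. So ``leave $A$ or avoid $\High$'' has positive value for Min everywhere. By Lemma~\ref{lm:01}, he can achieve it almost surely.

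In $\G$, let him follow this strategy until the exit time $T$ from $A$, and then play $\varepsilon$-optimally for $g_q$, where $\varepsilon L\leq\eta$. Almost every play that stays in $A$ has $g_q\leq0$. Thus, by~\eqref{eq:drift},
\[
\Expect[g_q]\leq\sum_n\Expect\bigl[\mu_n\cdot v+\varepsilon\,\mu_n(\co A);\,T>n\bigr].
\]
His own moves contribute zero. Those of Max contribute at most zero, by~\eqref{eq:penalty} and~\eqref{eq:leakA}. Since $z<q$, Min secures $q$.\qed
\end{proof}

For the converse, a \emph{gadget for $K$} is a game with an initial state $u$ that carries a copy of $K$, in which all other states have a single move. It comes with an event $C$ such that $\Prob_u(C)>0$ for every strategy, while the infimum of $\Prob_u(C)$ is $0$.

\begin{lemma}\label{lm:gadget}
If $K\subseteq\Dist(I)$ is not transversal, it has a gadget in which $C$ is the event of never visiting a given state. If $K$ is not H-transversal, it has a gadget in which $C$ is prefix-independent.
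\end{lemma}
\begin{proof}
In both cases the states are $u$ and the elements of $I$.

If $K$ is not transversal, there are $Y$ and $t\in Y\setminus Y^K$ such that $\mu(\co Y)/\mu(t)$ has infimum $0$ over the moves with $\mu(t)>0$. Make $t$ and the states of $I\setminus Y$ absorbing, and let the other states return to $u$. Let $C$ be the event that $t$ is never visited. Repeating $\mu$ gives $\Prob_u(C)=\mu(\co Y)/(\mu(\co Y)+\mu(t))$, which can be arbitrarily small. Every move with $\mu(t)>0$ has $\mu(\co Y)>0$, so $\Prob_u(C)$ is never zero.

Now suppose $K$ is not H-transversal. There are $Y$ with $K[Y]\neq\emptyset$ and moves $\mu^1,\mu^2,\dots$ such that
\[
d_k=\min_{\nu\in K[Y]}H^2(\mu^k,\nu)>0\qquad\text{and}\qquad\mu^k(\co Y)\leq4^{-k}d_k .
\]
Make the states of $I\setminus Y$ absorbing, and let those of $Y$ return to $u$.

We build a test that separates $\mu=\mu^k$ from the whole face. Let $\nu$ attain $d_k$. It maximizes $\sum_t\sqrt{\mu(t)\nu(t)}$ over $K[Y]$, and the maximum is $r=1-d_k/2$. Put $D=\{t\mid\mu(t)>0=\nu(t)\}$. Let $\ell(t)=\sqrt{\mu(t)/\nu(t)}$ if $\nu(t)>0$, and $\ell(t)=0$ otherwise. For $\nu'\in K[Y]$, the directional derivative of the maximized function from $\nu$ towards $\nu'$ is not positive. It would be infinite if $\nu'(D)>0$. Hence $\nu'(D)=0$ and $\nu'\cdot\ell\leq r$.

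Put $n_k=\lceil2k/d_k\rceil\leq(2k+2)/d_k$. A word $t_1\dots t_{n_k}$ \emph{passes test $k$} if it contains a letter of $D$ or $\prod_i\ell(t_i)\geq1$. Suppose its letters are drawn from members of $K[Y]$, chosen adaptively. By Markov's inequality, it passes with probability at most $r^{n_k}\leq e^{-k}$. If instead they are drawn independently from $\mu$, it fails with probability at most $r^{n_k}$, because the sum of $\mu(t)/\ell(t)$ over $t\notin D$ with $\mu(t)>0$ is $r$.

Let $E$ be the following event. From some point on, the play alternates between $u$ and $Y$, and for some $k_0$ its letters in $Y$ form consecutive blocks that pass tests $k_0,k_0+1,\dots$. This event is Borel and prefix-independent. Let $C$ be its complement. Playing $\mu^k$ for $n_k$ rounds, successively for $k\geq k_0$, gives
\[
\Prob_u(C)\leq\sum_{k\geq k_0}\bigl(e^{-k}+(2k+2)4^{-k}\bigr),
\]
which tends to $0$ as $k_0\to\infty$. A strategy with $\Prob_u(C)=0$ would almost surely use only moves in $K[Y]$. But then each of the countably many choices of a starting point and of $k_0$ succeeds with probability zero, so $\Prob_u(C)=1$.\qed
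\end{proof}

We can now state the characterization. Let $\mathcal F_{\max}$ and $\mathcal F_{\min}$ be families of nonempty compact convex sets of distributions, on arbitrary finite index sets. A game is \emph{over} these families if every $K_s$ is either a single distribution or a copy of a member of its owner's family, with the indices renamed injectively to states.

\begin{theorem}\label{th:main}
Fix any default $z$.
\begin{enumerate}
\item All games over $(\mathcal F_{\max},\mathcal F_{\min})$ are determined for all $\omega$-regular conditional objectives if and only if at least one of the two families consists of transversal sets.
\item All such games are determined for all prefix-independent conditional objectives if and only if at least one of the two families consists of H-transversal sets.
\end{enumerate}
In either case, if the criterion fails, there is such a game with lower value $0$ and upper value $1$ in which $\Prob(C)>0$ for all pairs of strategies.
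\end{theorem}
\begin{proof}
Single distributions are H-transversal, so sufficiency is Proposition~\ref{prop:suff}. If the criterion fails, Lemma~\ref{lm:gadget} gives each player a gadget. Let a fair coin choose between them. Let $C$ be the event of the chosen gadget, and let $f$ indicate that the play eventually stays in Min's gadget. The outcome is $y/(x+y)$, where Max controls $x$ and Min controls $y$. Both range over positive numbers with infimum $0$. So the lower value is $0$ and the upper value is $1$.\qed
\end{proof}

\begin{corollary}\label{cor:psg}
\begin{enumerate}
\item Every PSG is determined whenever $C$ is $\omega$-regular or prefix-independent, and $f$ is an $\omega$-regular indicator, a discounted reward, or a bounded prefix-independent payoff such as the $\liminf$ average reward.
\item Every almost surely stopping PSG, with zero reward at terminal states, is determined for total reward under a reachability condition.
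\item Let $K\subseteq\Reals^d$ be nonempty, compact and convex. Give both players all nonempty sets $A(K)\cap\Dist(I)$ with $A$ affine. All resulting games are determined for all $\omega$-regular conditional objectives if and only if $K$ is a polytope.
\end{enumerate}
\end{corollary}
\begin{proof}
For item~1, use Propositions~\ref{prop:sets} and~\ref{prop:suff}. A product with automata makes the $\omega$-regular parts prefix-independent. It does the same for the first $N$ terms of a discounted sum, by storing the first $N$ states. Letting $N\to\infty$ approximates all outcomes uniformly, and this preserves determinacy.

For item~2, every move is a mixture of finitely many vertices. The termination time therefore has a geometric tail uniformly over strategies, as in any finite stopping game. So the total reward is square-bounded, and Theorem~\ref{th:open} applies. Item~3 combines Proposition~\ref{prop:sets} with Theorem~\ref{th:main}.\qed
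\end{proof}

Some restriction on $C$ is needed even in ordinary finite games. Let a player wait for as many steps $n$ as she likes, after which a fair coin is tossed forever. Let $C$ say that she waits forever or that the first $n$ tosses are heads. This closed event always has positive probability, with infimum $0$. Two copies, combined as above, give an undetermined game.

\section{Solving Conditional Polytopal Games}\label{sec:solve}

Now let the input be a PSG with $n$ states, given by rational linear inequalities. The objective consists of parity conditions $\varphi$ and $C$ and a rational default $z\in[0,1]$. Numbers are written in binary. By Proposition~\ref{prop:suff}, it suffices to find the endpoints of the nonempty interval $J_s\cap[0,1]$.

We may assume that each state has one polytope. Otherwise, let its owner first move to a copy of the state that carries the desired polytope. This does not change the functions $V_s$, since extra observations do not weaken guarantees. Vertices have polynomial bit size, so we can compute a lower bound $p=2^{-\mathrm{poly}}$ on their nonzero entries.

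Fix $q\in[0,1]$ and put $g=g_q+q$. This payoff is $1$ on $C\cap\varphi$, is $0$ on $C\setminus\varphi$, and is $q$ elsewhere. Let $v$ be its value vector. A move $\mu$ at $s$ is \emph{preserving} if $\mu\cdot v=v(s)$.

\begin{lemma}\label{lm:classes}
From each state of a class $Y=\{t\mid v(t)=c\}$, Max can almost surely achieve ``leave $Y$ or $g\geq c$'' using only preserving moves. Moreover, $v(s)=a+bq$ for rationals $a,b$ whose bit size is bounded by a polynomial in the size of the game, independently of $q$.
\end{lemma}

A \emph{qualitative query} modifies the game by intersecting some polytopes of Max with rational halfspaces and turning some states into winning or losing sinks. It asks whether the event ``reach a winning sink, or avoid all sinks and have $g\geq c$'' has positive value at a given state.

\begin{lemma}\label{lm:reduce}
For rational $q$, the vector $v$ can be computed exactly in deterministic polynomial time with an oracle for qualitative queries.
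\end{lemma}

Both proofs are in the Appendix. The second builds a nonexpansive operator that raises a whole set of states at once, in the spirit of the deflation step of~\cite{Kelmendi}. It never enumerates vertices.

\begin{theorem}\label{th:complexity}
Consider PSGs given by rational inequalities, with a rational default in $[0,1]$.
\begin{enumerate}
\item For parity conditions $\varphi$ and $C$, the value of $\Prob(\varphi\mid C)$ is rational and is computable in polynomial time with an $\NP$ oracle. Deciding whether it is at least a given rational is $\PNP$-complete. Hardness holds for ordinary finite stochastic games and every default.
\item For reachability events $\varphi$ and $C$, the value is computable in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.}
By Lemma~\ref{lm:classes}, at each $q\in[0,1]$ the continuous function $V_s$ agrees with one of finitely many affine functions of polynomial bit size. An endpoint of $J_s$ in $(0,1)$ is the root of a nonconstant one, so it too has polynomial size. Bisection on the sign of $V_s$, followed by continued fractions, finds it exactly. By Lemma~\ref{lm:reduce}, it remains to answer qualitative queries.

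A nontrivial event $\{g\geq c\}$ is either $C\cap\varphi$ or $\co C\cup\varphi$. So one player has a Rabin objective, and the other has the complementary Streett objective. The game has the same values as the finite game whose actions are the vertices. There the Rabin player has an optimal memoryless strategy, which consists of one vertex per state and can be guessed.

In the remaining MDP, the Streett value is the maximal probability of reaching an end component that satisfies the Streett condition. The standard end-component and qualitative reachability algorithms decide whether it is $0$ and whether it is $1$~\cite{BK,CAH}. They inspect the moves at a state only to test whether $K[Y]\neq\emptyset$ and to find $Y^K$, for polynomially many $Y$. Both tasks are linear programs. Hence ``the Rabin value is positive'' and ``the Rabin value is $1$'' are in $\NP$, and one oracle call answers a query.

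For reachability events, record in the state which targets have been visited. This record is eventually constant, so the complement of each queried event is a B\"uchi condition. The states where Min achieves it almost surely are given by the usual nested fixed point~\cite{dAH}. Each step asks whether some move, or every move, stays in one set and gives positive mass to another. This is again linear programming.

\smallskip\noindent\emph{Lower bound.}
The following problem is $\PNP$-complete~\cite{LMS}. We are given CNF formulas $\psi_i(x_1,\dots,x_{i-1},Y_i)$ for $i=1,\dots,m$. Successively, $x_i$ is set to true if and only if $\psi_i$ can be satisfied by a choice of its local variables $Y_i$. The question is whether $x_m$ is true.

We work with the payoff $2g_{1/2}$, which is $+1$ on $C\cap\varphi$, $-1$ on $C\setminus\varphi$ and $0$ elsewhere. There is a sink for each of these outcomes. Put $\delta_i=3^{-i}/2$. At stage $i$ we build states $[x_i]$ and $[\neg x_i]$, with value $+\delta_i$ if the literal is true and $-\delta_i$ if it is false.

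Let $\delta=\delta_{i-1}$, $\mathit{hi}=(-1+\delta)/2$ and $\mathit{lo}=(-1-\delta)/2$. Both lie in $(-1,0)$. Mixing an earlier literal state with the sinks gives an \emph{input} state of value $\mathit{hi}$ if the literal is true, and $\mathit{lo}$ if it is false.

At a hub state, Min picks a clause of $\psi_i$, and then Max picks one of its literals. An earlier literal leads to its input state. A local literal leads back to the hub through a state labelled with that literal. For a play that stays in this gadget, consider the first local variable that occurs infinitely often. Let $P_+$ say that it occurs negatively only finitely often, and define $P_-$ symmetrically. As in~\cite{CHP}, these are parity conditions: for $P_+$, give $y_j$ priority $2j$, give $\neg y_j$ priority $2j-1$, and give the other states a larger one. Inside the gadget put $C=\co{P_+}$ and $\varphi=P_-$. Such a play pays at least $0$ on $P_+\cup P_-$, and $-1$ otherwise.

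If $\psi_i$ is satisfiable, Max picks literals from a satisfying assignment, so the hub has value at least $\mathit{hi}$. Otherwise, consider the Rabin objective ``exit through a true input, or stay and satisfy $P_+\cup P_-$''. Each deterministic memoryless strategy of Max picks a false input in some clause, or complementary literals in two clauses. Min defeats it by choosing that clause, or by alternating between the two. So this objective has value zero, and the hub has value at most $\mathit{lo}$.

In front of the hub, give Min one chance to take the constant $\mathit{hi}$ and Max one chance to take $\mathit{lo}$. The resulting value is exactly $\mathit{hi}$ or $\mathit{lo}$. The state $[x_i]$ moves there with probability $2/3$, and to the sink $+1$ otherwise. Its value is $\pm\delta/3$, as required. For $[\neg x_i]$, use a mirror image of this stage: exchange the players and the sinks $\pm1$, complement $\varphi$, and negate the earlier literals. This negates every value.

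The game has polynomial size. At $[x_m]$, the number $V(1/2)$ is positive if $x_m$ is true and negative otherwise. Accordingly, the conditional value is above or below $1/2$, whatever the default.\qed
\end{proof}

\section{Concluding remarks}

Polytopes are usually chosen because they lead to finite algorithms. Under conditioning they also ensure that there is a value to compute. Transversality and H-transversality say exactly how far this guarantee extends to other convex sets.

Theorem~\ref{th:main} classifies families of sets. An individual game may be determined although both players have non-transversal sets, and we do not know how hard this is to decide for semialgebraic sets. We have also not addressed the complexity of conditional rewards in games, or conditional total rewards without a stopping assumption.

\appendix
\section{Full proofs}

\begin{proof}[of Lemma~\ref{lm:martin}]
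Scale $g$ into $[0,1]$. For $w_0\in(0,1]$, consider Martin's auxiliary game from $s_0=s$. In round $n$, player I announces $x\in[0,1]^S$ with $Bx(s_n)\geq w_n$. Player II picks $s_{n+1}$ with $x(s_{n+1})>0$, and $w_{n+1}=x(s_{n+1})$. Player I wins if $\limsup_nw_n\leq g(s_0s_1\dots)$. This is a Borel game of perfect information, so one player has a winning strategy~\cite{Martin75}.

Suppose I wins. Max simulates the winning strategy, treats the observed states as the replies of II, and plays moves with $\mu\cdot x\geq w_n$. If a state with $x(s_{n+1})=0$ occurs, put $w_m=0$ for all $m>n$. Then $(w_n)$ is a bounded submartingale against every $\tau$, and $\limsup_nw_n\leq g$ on every play. So $\Expect[g]\geq w_0$.

Suppose II wins. At a position consistent with the winning strategy, let $y(t)$ be the infimum of $x(t)$ over the legal announcements to which II replies $t$, with $\inf\emptyset=1$. We claim $By(s_n)\leq w_n$. Otherwise $x=\max\{y-\delta,0\}$ is legal for small $\delta>0$, and its reply $t$ has $x(t)<y(t)$, which is impossible.

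Min plays a move with $\mu\cdot y\leq w_n$. If the next state $t$ has $y(t)<1$, he extends the simulated position by an announcement with reply $t$ and $x(t)\leq y(t)+\varepsilon2^{-n-1}$. If $y(t)=1$, put $w_m=1$ for all $m>n$. Then $w_n+\varepsilon2^{-n}$ is a bounded supermartingale whose limit is almost surely at least $g$. So $\Expect[g]\leq w_0+\varepsilon$. As $w_0$ and $\varepsilon$ were arbitrary, $g$ has a value.

Finally, let $g=\one_E$ have value greater than $w_0>0$. Then I wins. The set $F$ of plays with $w_n\geq w_0/2$ for all $n$ is closed and contained in $E$. Optional stopping gives $\Prob(F)\geq w_0/2$ against every $\tau$. The case of Min is symmetric.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lm:01}]
Let $E$ be the event. By Lemma~\ref{lm:martin}, there are $c>0$, closed sets $F_s\subseteq E$, and strategies that achieve $F_s$ from $s$ with probability at least $c$. The player follows such a strategy. Whenever the history of the current attempt has no extension in its closed set, she starts afresh from the current state. Each attempt lasts forever with probability at least $c$, so almost surely one does. A suffix of the play then lies in $E$, and hence so does the play.\qed
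\end{proof}

\begin{proof}[of Lemma~\ref{lm:stop}]
Let $u_n$ be the infimum, over Min's continuations, of the expected payoff of $\sigma$ after $s_0\dots s_n$. This is a bounded submartingale, also when past draws are revealed, and $u_0\geq v(s)-\varepsilon$. Prefix-independence gives $u_n\leq v(s_n)$. Also $u_n\leq\Expect[g\mid s_0\dots s_n]$, which tends to $g$ almost surely by L\'evy's theorem. Apply optional stopping.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lm:hell}]
Work under $P$. With $h=s_0\dots s_n$, put $X_n=\sqrt{q_h(s_{n+1})/p_h(s_{n+1})}-1$. Then
\[
\Expect[X_n\mid h]=-\tfrac12H^2(p_h,q_h),\qquad\Expect[X_n^2\mid h]\leq H^2(p_h,q_h).
\]
Fix a horizon $N$, and let $A=\sum_{n<N}X_n$, $D=\sum_{n<N}X_n^2$ and $\Pi=\prod_{n<N}(1+X_n)\geq0$. We have $\Expect[D]\leq e$. Splitting $A$ into a martingale and its drift gives $\Expect|A|\leq\sqrt e+e/2$.

If $D\leq1/4$, then all $|X_n|\leq1/2$, so $\Pi\geq\exp(A-D)\geq1-|A|-D$. Otherwise $1-\Pi\leq4D$. In both cases $\max\{1-\Pi^2,0\}\leq2|A|+8D$. Since $\Pi^2$ is the likelihood ratio of $Q$ to $P$, the expectation of the left side is their total variation distance on the first $N$ steps. This proves the bound for events of finite horizon, and these approximate every Borel event under $P+Q$.\qed
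\end{proof}

\begin{proof}[of Proposition~\ref{prop:sets}]
For item~1, let $p$ be the least nonzero entry of a vertex. Write $\mu=(1-\lambda)\nu+\lambda\nu'$, where $\nu\in K[Y]$ and $\nu'$ is a mixture of vertices with positive leak. Then $\lambda\leq\mu(\co Y)/p$ and $H^2(\mu,\nu)\leq2\lambda$.

For item~2, the sets $Y=\{1\}$ and $Y=\{2\}$ have empty faces, and $Y=\{3\}$ and $Y=\{1,2,3\}$ are immediate. For $Y=\{1,3\}$, let $\nu$ put mass $\max\{\mu(1)-\mu(2),0\}$ on $1$ and the rest on $3$. Then $\nu\in K_\alpha[Y]$ and $\|\mu-\nu\|_1\leq4\mu(2)$. The set $\{2,3\}$ is symmetric. For $Y=\{1,2\}$, the face is the single point $\nu=(\frac12,\frac12,0)$, so the transversality inequality holds. Up to constant factors, $H^2(\mu,\nu)$ equals $(\mu(1)-\mu(2))^2+\mu(3)$. This is $O(\mu(3))$ on $K_\alpha$ exactly when $\alpha\leq2$.

For item~3, we use Klee's theorem that a compact convex set is a polytope if all its planar projections are~\cite{Klee}. So we may assume that $K$ is planar and has infinitely many extreme points. Choose distinct extreme points $e_k$ that converge along the boundary, from one side, to a point $o$. Let $u$ be the tangent direction at $o$ on that side. The line $o+\Reals u$ supports $K$. The open ray from $o$ in direction $u$ misses $K$, since otherwise the $e_k$ would eventually lie inside a boundary segment.

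Take affine coordinates $(a,b)$ with origin $o$, with the $a$-axis along $u$, and with $b\geq0$ on $K$. Scale them so that $|a|+b\leq1$ on $K$. Then $b>0$ wherever $a>0$, while $a(e_k)>0$ for large $k$ and $b(e_k)/a(e_k)\to0$. Let $A=(a,b,1-a-b)$. In $A(K)\cap\Dist(\{1,2,3\})$, the face over $Y=\{1,3\}$ is the single point $(0,0,1)$. Transversality would require $a+b\leq Lb$, which fails along $(e_k)$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lm:classes}]
Choose $\kappa>0$ such that every non-preserving vertex of Max in $Y$ has $\mu\cdot v\leq c-\kappa$, and such that $g<c$ implies $g\leq c-\kappa$. Let $\sigma$ be $\kappa/2$-optimal from a state of $Y$, and implement its moves by drawing vertices. Let $\sigma'$ replace each non-preserving vertex drawn by a fixed preserving one.

Fix $\tau$. Under $\sigma$, stop just after a non-preserving vertex of Max is used or the play leaves $Y$. Let $a$ be the probability of stopping after such a vertex, and $b$ that of stopping after a move of Min. Let $d$ be the probability of never stopping and having $g<c$. Lemma~\ref{lm:stop} and~\eqref{eq:drift} give $\kappa(a+d)\leq\kappa/2+b$.

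The plays under $\sigma$ and $\sigma'$ can be coupled to agree until the first replacement. So the winning probability $w$ of $\sigma'$ satisfies $w\geq b$ and $1-w\leq a+d$. Hence $w\geq\kappa/(2+2\kappa)$. Lemma~\ref{lm:01}, applied with Max restricted to preserving moves, proves the first claim. Its dual holds for Min.

If no preserving vertex at a state of $Y$ leaks from $Y$, these two strategies keep the play in $Y$ and force $g=c$. Then $c\in\{0,q,1\}$. So every class with $c\notin\{0,q,1\}$ has a preserving vertex that leaks, and this vertex reaches a higher class with positive probability. Choose one for each such class. We obtain a Markov chain on the classes, which is absorbed in those of value $0$, $q$ or $1$, and for which $v$ is harmonic. Its absorption probabilities give the required coefficients, of polynomial size by Cramer's rule.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lm:reduce}]
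We use the following theorem of OpenAI, as stated in~\cite[Theorem~10]{SP} up to rescaling the cube; see also~\cite{Fearnley}. Let a map of $[0,1]^n$ into itself contract the maximum norm by a factor $1-2^{-b}$, and let an oracle evaluate it at dyadic points to any requested precision. Then a deterministic algorithm finds a point within $2^{-k}$ of its fixed point in time polynomial in $n+b+k$, apart from the cost of the evaluations.

\smallskip\noindent\emph{The operator.}
Let $x\in[0,1]^S$, $c\in(0,1]$ and $W\subseteq\{t\mid x(t)<c\}$. Write $x^{W,c}$ for $x$ with its entries in $W$ raised to $c$. Call $W$ \emph{$c$-safe for $x$} if
\begin{itemize}
\item $Bx^{W,c}\geq c$ on $W$, and
\item from every state of $W$, Max can almost surely achieve ``leave $W$ or $g\geq c$'' using only moves with $\mu\cdot x^{W,c}\geq c$.
\end{itemize}
Let $\Phi x(s)$ be the supremum of $x(s)$ and of all $c$ such that $s$ lies in a $c$-safe set.

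Suppose $W$ is $c$-safe for $x$. Let $\delta\geq0$, $y\geq x-\delta$ and $0<c'\leq c-\delta$. Then $W'=W\cap\{y<c'\}$ is $c'$-safe for $y$, because $y^{W',c'}\geq x^{W,c}-(c-c')$. It follows that $\Phi$ is monotone and nonexpansive. It also follows that $\Phi x(s)$ can be approximated by bisection on $c$, once we can find the union of all $c$-safe sets.

\smallskip\noindent\emph{Evaluation.}
Start with $W_0=\{x<c\}$. Given $W_i$, make the states with $x\geq c$ winning sinks. Make all other states outside $W_i$ losing sinks, together with the states of $W_i$ where $Bx^{W_i,c}<c$. At her remaining states, restrict Max to $\mu\cdot x^{W_i,c}\geq c$. Let $W_{i+1}$ consist of the states of $W_i$ at which the qualitative query reports a positive value. The sequence stabilizes within $n$ rounds, and its limit is $c$-safe by Lemma~\ref{lm:01}.

Conversely, let $W\subseteq W_i$ be nonempty and $c$-safe. No state of $W$ becomes a sink, and Max's strategy for $W$ remains available. Under it, $x^{W,c}(s_n)$ is a submartingale until the play leaves $W$. Let $a$ and $b$ be the probabilities of leaving $W$ to $\{x\geq c\}$ and to $\{x<c\}$. Then $a\geq\kappa b$, where $\kappa=\min\{c-x(t)\mid x(t)<c\}$. So Max wins with probability at least $1-b\geq\kappa/(1+\kappa)$. Hence $W\subseteq W_{i+1}$, and the limit is the union of all $c$-safe sets.

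\smallskip\noindent\emph{The value is a fixed point.}
Suppose a nonempty $W$ were $c$-safe for $v$. Max could follow its strategy and play $\varepsilon$-optimally after leaving $W$. By~\eqref{eq:drift}, she would obtain at least $c-\varepsilon$ from $W$, for every $\varepsilon>0$. This contradicts $v<c$ on $W$. So $\Phi v=v$.

\smallskip\noindent\emph{Approximation.}
For $\lambda\in(0,1)$, let $x$ be the fixed point of the contraction $(1-\lambda)\Phi$. Iterating from $v$ shows $x\leq v$. Also $\Phi x\leq x+\lambda$.

Order the value classes $Y_1,\dots,Y_m$ by decreasing value. Let $D=\max(v-x)$. Let $D_j$ be the maximum of $v-x$ on $Y_1\cup\dots\cup Y_j$, with $D_0=0$. Fix $j$, let $c$ be the value of $Y_j$, and put
\[
c'=c-(1-p)D-pD_{j-1},\qquad W=Y_j\cap\{x<c'\}.
\]
Consider a vertex $\mu$ at a state of $W$ with $\mu\cdot v\geq c$. These include all vertices of Min and all preserving vertices of Max. Either $\mu$ is supported in $Y_j$, or it gives mass at least $p$ to higher classes. In both cases $\mu\cdot x^{W,c'}\geq c'$. By Lemma~\ref{lm:classes}, $W$ is empty or $c'$-safe for $x$. So $x\geq c'-\lambda$ on $Y_j$, which gives
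\[
D-D_j\geq p\,(D-D_{j-1})-\lambda .
\]
Since $D_m=D$, induction yields $D\leq n\lambda p^{-n}$.

Thus a choice $\lambda=2^{-b}$ with $b$ polynomial lets the contraction algorithm approximate $v$ to any polynomial number of bits. Lemma~\ref{lm:classes} bounds the denominators of $v$, so continued fractions recover it exactly.\qed
\end{proof}

\end{document}
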